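# Optimal Oracle Complexity of Discrete Integration via Copies of the Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete integration asks for the total weight of the solutions of a Boolean formula. Dudek, Fried and Meel showed that an $(\varepsilon,\delta)$ estimate can be computed with $O(\varepsilon^{-2}\log N\log(1/\delta))$ NP calls, where $N$ is the number of variables plus the number of weight bits. We improve this bound and determine the optimal number of calls when each call may contain $k$ copies of the formula, for every $k$. The optimum is
$$\Theta\left(\log\frac{2nK}{\varepsilon}+\frac{\log(1/\delta)}{\min\{k\varepsilon,(k\varepsilon)^2\}}\right),$$
where $n$ is the number of variables and $K\le N+1$ is the number of scales of the weight function. The upper bound is attained in polynomial time. The lower bound holds for all adaptive black-box algorithms and for each individual weight function, under a mild condition on $n$. Its case $k=1$ answers a question of Bshouty et al. on group testing. For MaxSAT oracles we also determine the leading constant.

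## 1 Introduction

In *discrete integration*, or weighted model counting, we are given a Boolean formula $F$ and a weight for each literal, and we want the total weight $W(F)$ of the satisfying assignments. The problem underlies probabilistic inference and the quantitative verification of neural networks. It is #P-hard, so one usually settles for an estimate computed with an NP oracle. The cost of such an estimate depends on how many calls are made and on how large they are.

Dudek, Fried and Meel [9], extending [6], reduced discrete integration with arbitrary rational weights to model counting. Combining the reduction with ApproxMC [7], their main theorem gives an $(\varepsilon,\delta)$ estimate with
$$O\big(\varepsilon^{-2}\log N\,\log(1/\delta)\big)$$
calls, each containing one copy of $F$. Here $N=n+\sum_i m_i$, and $m_i$ is the number of bits in the $i$-th weight. Far fewer calls suffice if a call may contain an unlimited number of copies of $F$. This leaves open how many calls of a given size are needed.

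Our primary contribution is a tight answer. Write
$$L=\ln(1/\delta),\qquad \phi=\min\{k\varepsilon,(k\varepsilon)^2\},$$
and let $K\le N+1$ be the number of distinct values of $\lfloor\log_2W(\sigma)\rfloor$ over all assignments $\sigma$. We give a polynomial-time algorithm that makes
$$O\big(\log(2nK/\varepsilon)+L/\phi\big)$$
calls with $k$ copies each (Theorem 1). We then show that no black-box algorithm does better, provided $2^n/K$ exceeds a fixed polynomial in $L/\varepsilon$ (Theorem 2).

For $k=1$, the product in the bound of [9] becomes the sum $O(\log N+L/\varepsilon^2)$. Further copies reduce the second term quadratically until $k=1/\varepsilon$, and only linearly afterwards. The optimal total number of copies over all calls is $\Theta(\log(2nK)+L/\varepsilon)$ (Corollary 1).

The main new tool is a log-convexity property of adaptive algorithms run on a random solution set. It also applies to oracles that return an optimal solution, as in MaxSAT-based integration [10]. For those oracles it gives the exact leading constant (Theorem 3). For instance, $(2+o(1))L/(k\varepsilon)^2$ calls are necessary and sufficient as $k\varepsilon\to0$ and $\delta\to0$.

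**Related work.** Stockmeyer [21] introduced hashing-based counting and proved an $\Omega(\log n)$ bound on NP calls by counting outcomes. We reuse that argument for our logarithmic term. Chakraborty et al. [5] proved an $\tilde\Omega(\log n)$ bound for oracles that return a solution. Pote, Meel and Yang [18] reduced the number of SAT calls in the constant-factor regime.

The closest earlier results concern group testing, which is the case of one copy and uniform weights. Falahatgar et al. [11] and Bshouty et al. [3] obtained what in our notation is $O(\log n+L/\varepsilon^2)$ tests, using fully random pools of exponential description length. Bshouty et al. proved a lower bound of $\Omega(L/\varepsilon)$ and asked whether $\Omega(L/\varepsilon^2)$ holds [3, Open Problem 1]. Theorem 2 shows that it does. For one copy and constant $\delta$, the bound $\Omega(\varepsilon^{-2})$ can also be deduced from the Gap-Hamming lower bound [4]. That deduction uses the fact that a test on a union of two sets is the OR of two tests, which fails for two copies.

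Our algorithms combine known ingredients. Powering the formula is a standard device in Stockmeyer's approach, and it is folklore that $O(\log(N/\varepsilon))$ calls of unrestricted polynomial size suffice. The weighting argument for searching with errors goes back to [19]. Estimation from the probability of an empty cell is due to Bar-Yossef et al. [2] and was brought to model counting in [17]. The algorithm of Theorem 3 is a hashed form of the exponential trick [1], a relative of the Gumbel trick [13]; see [15] for an $O(L/\varepsilon^2)$ bound with ordered group tests. To our knowledge, the tight tradeoff and the optimality of the constant in Theorem 3 are new.

**Organization.** Section 2 fixes the model. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 treats optimization oracles, and Section 6 concludes. All proofs are in the appendix.

## 2 Notations and Preliminaries

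Let $F$ be a formula over $x_1,\dots,x_n$ with solution set $R_F$. The weights are $W(x_i)=p_i/q_i$ and $W(\neg x_i)=1-p_i/q_i$, for integers $0<p_i<q_i$. An assignment weighs the product of its literal weights, a set weighs the sum over its elements, and $W(F)=W(R_F)$. We write $\log$ for $\log_2$ and put
$$m_i=\lceil\log\max\{p_i,q_i-p_i\}\rceil,\qquad N=n+\sum_i m_i,\qquad C_W=\prod_i q_i.$$
Two assignment weights differ by a factor of at most $2^{N-n}$, so $K\le N+1$. The parameter $K$ can be much smaller than $N$. If all variables have the same weight, then $K\le n+1$ whatever its precision.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/5$. An *$(\varepsilon,\delta)$ estimate* lies in $[W(F)/(1+\varepsilon),(1+\varepsilon)W(F)]$ with probability at least $1-\delta$.

A *$k$-copy NP call* asks whether
$$\Psi\big(z_1,\dots,z_k,y,F(z_1),\dots,F(z_k)\big)$$
is satisfiable. Here $\Psi$ is any Boolean function chosen by the algorithm, and $y$ consists of auxiliary variables. Negated copies of $F$ are allowed. In a *$k$-copy optimization call*, the algorithm also supplies a total order on the inputs of $\Psi$ and receives the first solution, if there is one. This covers MaxSAT calls with fixed tie-breaking.

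An algorithm is *black-box* if it learns about $F$ only through its calls. It knows $W$, and its running time is unrestricted.

There is an equivalent description in terms of $S=R_F$. A *term* is a conjunction of at most $k$ conditions of the form $\sigma\in S$ or $\sigma\notin S$. An NP call asks whether some term in a list holds. An optimization call returns the first term that holds; we end its list with the empty term, which stands for "unsatisfiable". An algorithm is *monotone* if it uses no condition of the form $\sigma\notin S$.

Our algorithms also handle projected counting. In that setting $R_F$ is the projected solution set, and each copy of $F$ receives fresh unprojected variables.

## 3 From Discrete Integration to Few NP Calls

We start from the reduction of [9], written with comparisons. For each $i$, add an $m_i$-bit number $y_i$. Require $y_i<p_i$ when $x_i$ is true, and $y_i<q_i-p_i$ otherwise. Each solution $\sigma$ of $F$ has $C_WW(\sigma)$ extensions, so the resulting formula $\hat F$ has $Z=C_WW(F)$ solutions.

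One call detects whether $Z=0$, so assume $Z\ge1$. The conjunction of $k$ disjoint copies of $\hat F$ has $V=Z^k$ solutions. Put $\lambda=\log V$. It suffices to find $\lambda$ to within $k\varepsilon/2$.

Let $h$ be a random polynomial of degree less than $d$ over $\mathrm{GF}(2^r)$, where $d\ge2$ and $r\ge kN$. Its values, read as integers in $[0,2^r)$, are uniform and $d$-wise independent. Let $Y$ be the minimum of $h$ over the $V$ solutions. The following estimates are standard.

**Lemma 1.** *Let $1\le a\le2^r$ be an integer and $\mu=Va/2^r$. Then*
$$\frac{\mu}{1+\mu}\le\Pr[Y<a]\le\mu,\qquad \Big|\Pr[Y\ge a]-(1-a/2^r)^V\Big|\le\frac{\mu^d}{d!}.$$

For $1\le j\le r$, let $\mathsf{Test}(j)$ draw a fresh $h$ and ask whether $Y<2^{r-j}$. This is one $k$-copy NP call. For $j\le0$, the test answers yes.

A test made at distance at least $s$ from $\lambda$ points in the wrong direction with probability at most $2^{-s}$. Algorithm 1 exploits this without amplifying individual tests.

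> **Algorithm 1.** Input: an integer $s\ge20$, a set $J$ of multiples of $s$, and a number $R$ of rounds.
>
> 1. Give every element of $J$ mass 1.
> 2. Repeat $R$ times, with $m\in J$ a median of the current masses:
>    - If $\mathsf{Test}(m+2s)$ says yes, halve the mass of every $j\le m$.
>    - Otherwise, if $\mathsf{Test}(m-s)$ says no, halve the mass of every $j\ge m$.
>    - Otherwise, record a vote for $m$.
> 3. Return a median vote, or any element of $J$ if there are no votes.

**Lemma 2.** *Let $0<\delta'<1$. Suppose that $s\lfloor\lambda/s\rfloor\in J$ and $R\ge5\log|J|+18\log(1/\delta')/s$. With probability at least $1-\delta'$, Algorithm 1 returns $m$ with $|m-\lambda|<3s$.*

**The estimation algorithm.** We run Algorithm 1 with $s=\max\{20,\lfloor k\varepsilon/6\rfloor\}$ on a candidate set computed from the weights. If $k\varepsilon\ge120$, its output is already accurate enough. Otherwise we refine it by estimating the acceptance probabilities of a constant number of tests.

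**Theorem 1.** *For every $k\ge1$, an $(\varepsilon,\delta)$ estimate of $W(F)$ can be computed with*
$$O\left(\log\frac{2nK}{\varepsilon}+\frac{\log(1/\delta)}{\min\{k\varepsilon,(k\varepsilon)^2\}}\right)$$
*$k$-copy NP calls in the worst case. Each call has size $O(k|F|)+kN\,\mathrm{polylog}(2kN/\varepsilon)$. The running time is polynomial in $|F|$, $N$, $k$, $1/\varepsilon$ and $\log(1/\delta)$.*

## 4 Lower Bounds via Log-Convexity

Fix a set $U$ of assignments. Under $\Pr_\theta$, the solution set $S\subseteq U$ contains each element independently with probability $\theta\in(0,1)$. An estimation algorithm must distinguish densities whose ratio is about $(1+\varepsilon)^2$.

The difficulty is that, for $k\ge2$, the elements of $S$ are no longer independent once we condition on an "unsatisfiable" answer. Later calls might exploit these correlations. We therefore study the probability of a whole transcript, as a function of
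$$\psi(\theta)=k\int_0^\theta\frac{v^{k-1}}{1-v}\,dv.$$
The function $\psi$ is increasing and convex. The ratio $\psi(\theta)/\theta^k=k\int_0^1\frac{z^{k-1}}{1-\theta z}\,dz$ is increasing, and
$$\theta^k\le\psi(\theta)\le\theta^k/(1-\theta).\tag{1}$$

The first step handles the terms that the oracle rejects.

**Lemma 3.** *Fix a family of nonempty forbidden sets, each of size at most $k$. Then $\ln\Pr_\theta[S\text{ contains no forbidden set}]$ is a convex function of $\psi(\theta)$.*

The proof uses a Cauchy–Schwarz step in the spirit of Ginibre's compressibility bound [12], and a critical-clause count as in Paturi, Pudlák and Zane [16].

The accepted terms of $T$ calls mention at most $kT$ elements. Since log-convexity is preserved under sums, Lemma 3 extends from one transcript to every event that an algorithm can observe.

**Lemma 4.** *Suppose a monotone algorithm makes at most $T$ adaptive $k$-copy optimization calls. Let $E$ be an event determined by its output. Then $\theta^{-kT}\Pr_\theta[E]$ is either identically zero or a log-convex function of $\psi(\theta)$.*

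At low density, negated copies are of almost no use.

**Lemma 5.** *For every algorithm making at most $T$ $k$-copy optimization calls, there is a monotone algorithm with the same limits such that the following holds. Whenever $kT\theta<1$, each set of outputs is at most $1/(1-kT\theta)$ times as likely under $\Pr_\theta$ for the monotone algorithm as for the original.*

For the lower bounds we assume
$$2^n\ge c\,K\,(L/\varepsilon)^5\tag{2}$$
for a sufficiently large absolute constant $c$. Some such condition is needed, since $2^n$ calls determine $R_F$. Condition (2) holds for large $n$ whenever $N$, $1/\varepsilon$ and $L$ are at most $2^{n/12}$.

**Theorem 2.** *Fix any $k\ge1$ and any weight function $W$ satisfying (2). Every black-box algorithm that computes an $(\varepsilon,\delta)$ estimate of $W(F)$ for all $F$ with $k$-copy NP calls makes, on some $F$, an expected number*
$$\Omega\big(\log(2nK/\varepsilon)+L/\phi\big)$$
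*of calls. The bound $\Omega(L/\phi)$ holds even for $k$-copy optimization calls.*

Thus Theorem 1 is optimal for each such weight function. The same tools settle the total size of the calls.

**Corollary 1.** *Let different NP calls contain different numbers of copies of $F$. Then $O(\log(2nK)+L/\varepsilon)$ copies in total suffice for an $(\varepsilon,\delta)$ estimate in polynomial time. Under (2), every black-box algorithm needs $\Omega(\log(2nK)+L/\varepsilon)$ copies in the worst case.*

## 5 The Exact Constant for Optimization Calls

One optimization call returns the minimum hash value $Y$. After rescaling, $Y$ is almost exponentially distributed with rate $V$, so one can estimate $V$ by averaging independent minima. Lemma 4 implies that adaptive strategies cannot improve even the leading constant of this method.

For $u>0$, define
$$t(u)=\frac{u}{e^u-1},\qquad \Gamma(u)=t(u)-1-\ln t(u).$$
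With $t=t(u)$, we have $t<1<te^u=t+u$, and therefore
$$x-1-\ln x=\Gamma(u)\quad\text{for both }x=t\text{ and }x=te^u.\tag{3}$$
The function $\Gamma$ is positive and continuous. It satisfies $\Gamma(u)\sim u^2/8$ as $u\to0$, and $\Gamma(u)\sim u$ as $u\to\infty$. Put
$$u_0=2k\ln(1+\varepsilon),\qquad Q=L/\Gamma(u_0).$$
Since $k\varepsilon\le u_0\le2k\varepsilon$, we have $Q=\Theta(L/\phi)$.

**Theorem 3.**

*(a) A polynomial-time algorithm computes an $(\varepsilon,\delta)$ estimate of $W(F)$ with $\lceil\ln(8/\delta)/\Gamma(u_0)\rceil$ non-adaptive $k$-copy optimization calls.*

*(b) Along any sequence of parameters satisfying (2) with $\delta\to0$ and $Q\to\infty$, every adaptive black-box algorithm needs $(1-o(1))Q$ such calls in the worst case.*

## 6 Conclusion

We have determined how the number of NP calls for discrete integration depends on the weights, the tolerance, the confidence and the number of copies per call. For optimization calls, the upper and lower bounds agree in the leading constant.

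The lower bounds concern black-box algorithms, so they do not exclude gains from inspecting the clauses of $F$. We have not implemented the algorithms. A solver may find one large call harder than many small ones, and our hash constraints are not XORs when $d>2$. The leading constant for NP calls remains open.

## References

1. M. Balog, N. Tripuraneni, Z. Ghahramani, A. Weller. Lost relatives of the Gumbel trick. ICML 2017.
2. Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, L. Trevisan. Counting distinct elements in a data stream. RANDOM 2002.
3. N. H. Bshouty, V. E. Bshouty-Hurani, G. Haddad, T. Hashem, F. Khoury, O. Sharafy. Adaptive group testing algorithms to estimate the number of defectives. arXiv:1712.00615.
4. A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. STOC 2011.
5. D. Chakraborty, S. Chakraborty, G. Kumar, K. S. Meel. Approximate model counting: Is SAT oracle more powerful than NP oracle? ICALP 2023.
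6. S. Chakraborty, D. Fried, K. S. Meel, M. Y. Vardi. From weighted to unweighted model counting. IJCAI 2015.
7. S. Chakraborty, K. S. Meel, M. Y. Vardi. Algorithmic improvements in approximate counting for probabilistic inference: From linear to logarithmic SAT calls. IJCAI 2016.
8. H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist., 1952.
9. J. M. Dudek, D. Fried, K. S. Meel. Taming discrete integration via the boon of dimensionality. NeurIPS 2020.
10. S. Ermon, C. Gomes, A. Sabharwal, B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. ICML 2013.
11. M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati, A. T. Suresh. Estimating the number of defectives with group testing. ISIT 2016.
12. J. Ginibre. Rigorous lower bound on the compressibility of a classical system. Physics Letters A, 1967.
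13. T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. ICML 2012.
14. J. H. van Lint. *Introduction to Coding Theory*. Springer, 1999.
15. D. McMorrow, N. Karamchandani, S. Jaggi. Small-error cascaded group testing. arXiv:2601.11945.
16. R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. FOCS 1997.
17. A. Pavan, N. V. Vinodchandran, A. Bhattacharyya, K. S. Meel. Model counting meets $F_0$ estimation. PODS 2021.
18. Y. Pote, K. S. Meel, J. Yang. Towards real-time approximate counting. AAAI 2025.
19. R. Rivest, A. Meyer, D. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. JCSS, 1980.
20. A. Schönhage. Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. Acta Informatica, 1977.
21. L. Stockmeyer. The complexity of approximate counting. STOC 1983.

## A Full Proofs

### A.1 Proof for Lemma 1

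Let $X$ count the solutions with hash value below $a$. Then $\mathbb EX=\mu$, and pairwise independence gives $\mathbb EX^2\le\mu+\mu^2$. The first claim follows from
$$(\mathbb EX)^2/\mathbb EX^2\le\Pr[X>0]\le\mathbb EX.$$

By the Bonferroni inequalities and $d$-wise independence, both $\Pr[X=0]$ and $(1-a/2^r)^V$ lie between the partial sums of orders $d-1$ and $d$ of $\sum_i(-1)^i\binom Vi(a/2^r)^i$. These two sums differ by at most $\mu^d/d!$. ∎

### A.2 Proof for Lemma 2

Say that $\mathsf{Test}(j)$ *errs* if it says yes although $\lambda\le j-s$, or no although $\lambda\ge j+s$. By Lemma 1 with $\mu=2^{\lambda-j}$, this has probability at most $2^{-s}$. Tests with $j\le0$ never err, because $\lambda\ge0$.

Call a round *bad* if one of its tests errs, and let $b$ be the number of bad rounds. Given the past, each round is bad with probability at most $2^{1-s}$. A union bound over sets of rounds gives
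$$\Pr[b\ge R/9]\le2^R\,2^{(1-s)R/9}\le2^{-sR/18}\le\delta'.$$

Assume $b<R/9$, and put $j^*=s\lfloor\lambda/s\rfloor$. In a round that is not bad, the three branches imply, respectively,
$$j^*>m,\qquad j^*<m,\qquad m-2s<\lambda<m+3s.$$
Hence the final mass of $j^*$ is at least $2^{-b}$.

Each round without a vote multiplies the total mass by at most $3/4$. If there are $a$ such rounds, then $2^{-b}\le|J|(3/4)^a$, so
$$a\le2.5(\log|J|+b)\le R/2+2.5b.$$
There are therefore at least $R/2-2.5b>2b$ votes. At most $b$ of them lie outside $(\lambda-3s,\lambda+3s)$, so every median vote lies inside. ∎

### A.3 Proof for Theorem 1

**Candidates.** For an assignment $\sigma$, the number $C_WW(\sigma)$ is a product of $n$ integers, each of the form $p_i$ or $q_i-p_i$. Let $a(\sigma)$ be the sum of the floors of their logarithms. Then
$$a(\sigma)\le\log\big(C_WW(\sigma)\big)<a(\sigma)+n.$$
The set $A$ of all values $a(\sigma)$ is contained in $\{0,\dots,N-n\}$. The subset-sum dynamic program computes it in polynomial time. Each value of $\lfloor\log W(\sigma)\rfloor$ is compatible with at most $n+1$ values of $a(\sigma)$, so $|A|\le(n+1)K$.

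If $\sigma^*$ is a heaviest solution of $F$, then $a(\sigma^*)\le\log Z\le a(\sigma^*)+2n$. Put $s=\max\{20,\lfloor k\varepsilon/6\rfloor\}$, so that $s\ge k\varepsilon/12$. Let $J$ consist of the multiples of $s$ in
$$\bigcup_{a\in A}\big(ka-s,\ k(a+2n)\big].$$
Then $s\lfloor\lambda/s\rfloor\in J$ and $|J|\le(n+1)K(24n/\varepsilon+2)$.

**Search.** Apply Lemma 2 with $\delta'=\delta/2$ and $d=2$. This uses $O(\log(2nK/\varepsilon)+L/s)$ calls, and $L/s\le12L/\phi$. Suppose the search succeeds and returns $m$. If $k\varepsilon\ge120$, set $\hat\lambda=m$. Then $|\hat\lambda-\lambda|<3s\le k\varepsilon/2$.

**Refinement.** If $k\varepsilon<120$, then $|m-\lambda|<60$. Put $\alpha=\min\{1,k\varepsilon\}/100$, and choose $d=O(\log(1/\alpha))$ with $2^d/d!\le\alpha$.

Let $P_j$ be the acceptance probability of $\mathsf{Test}(j)$. For each positive integer $j$ with $|j-m|\le61$, repeat the test $O(L/\alpha^2)=O(L/\phi)$ times and record the frequency $\hat P_j$ of yes. By Hoeffding's inequality, with probability at least $1-\delta/2$ all these frequencies satisfy $|\hat P_j-P_j|\le\alpha$. Assume they do.

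Choose any $j$ with $\hat P_j\in[0.19,0.51]$. Such a $j$ exists: for $j=\lceil\lambda\rceil+1$ we have $\mu\in(1/4,1/2]$, so $P_j\in[1/5,1/2]$ by Lemma 1.

For the chosen $j$ we have $\mu/(1+\mu)\le0.52$, and hence $\mu<2$. By Lemma 1, the number $P=1-(1-2^{-j})^V$ is within $2\alpha$ of $\hat P_j$. Define $g(x)=\log(-\ln(1-x))$. Then $\lambda=g(P)-g(2^{-j})$, and we set
$$\hat\lambda=g(\hat P_j)-g(2^{-j}).$$
On $[0.17,0.53]$ we have $0<g'(x)\le1/(x(1-x)\ln2)\le11$. Therefore $|\hat\lambda-\lambda|\le22\alpha\le k\varepsilon/2$.

**Output.** Return a rational number within a factor $2^{\varepsilon/2}$ of $2^{\hat\lambda/k}/C_W$. With probability at least $1-\delta$, it is within a factor $2^\varepsilon\le1+\varepsilon$ of $W(F)$.

**Size and time.** Every tested index is $O(kN)$, so we may take $r=O(kN)$ of the form $2\cdot3^i$. For such $r$, the polynomial $x^r+x^{r/2}+1$ is irreducible over $\mathrm{GF}(2)$ [14]. Polynomials of degree less than $r$ over $\mathrm{GF}(2)$ can be multiplied by circuits of size $O(r\log r\log\log r)$ [20]. Horner's rule therefore gives a circuit of size $dr\,\mathrm{polylog}(r)$ for $h$. Each copy of $\hat F$ has size $O(|F|+N)$, which yields the stated call size. All other steps take polynomial time. ∎

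### A.4 Proof for Lemma 3

Let $\mathcal I$ be the family of sets that contain no forbidden set. For $S\in\mathcal I$, call $\sigma\notin S$ *blocked* if $S\cup\{\sigma\}\notin\mathcal I$. Let $b(S)$ be the number of blocked elements, and set $b(S)=0$ for $S\notin\mathcal I$. Put
$$f(\theta)=\Pr\nolimits_\theta[S\in\mathcal I]>0,\qquad G(\theta)=\mathbb E_\theta\,b(S).$$

For any function $g$ of $S$, differentiating the product measure gives the Margulis–Russo formula
$$(1-\theta)\frac{d}{d\theta}\mathbb E_\theta\,g(S)=\mathbb E_\theta\sum_{\tau\notin S}\big(g(S\cup\{\tau\})-g(S)\big).$$
Taking $g$ to be the indicator of $\mathcal I$ gives $(1-\theta)f'=-G$.

Now take $g=b$. Only sets $S\in\mathcal I$ contribute. The blocked elements $\tau$ contribute $-\mathbb E_\theta\,b(S)^2$. By Cauchy–Schwarz, this is at most $-G^2/f$.

An unblocked $\tau$ contributes the number of elements $\sigma$ that are blocked for $S'=S\cup\{\tau\}$ but not for $S$. We count these contributions from the side of $S'$, using
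$$\Pr\nolimits_\theta[S]=\frac{1-\theta}{\theta}\Pr\nolimits_\theta[S'].$$
Fix $S'\in\mathcal I$ and an element $\sigma$ blocked for $S'$. Choose a forbidden set $D\subseteq S'\cup\{\sigma\}$, which necessarily contains $\sigma$. If removing $\tau$ from $S'$ unblocks $\sigma$, then $\tau\in D\setminus\{\sigma\}$. So there are at most $k-1$ choices of $\tau$.

Adding the two contributions,
$$(1-\theta)G'\le-\frac{G^2}{f}+(k-1)\frac{1-\theta}{\theta}\,G.$$
It follows that
$$\Big(\frac Gf\Big)'=\frac{G'}f+\frac{G^2}{(1-\theta)f^2}\le\frac{k-1}{\theta}\cdot\frac Gf.$$
Thus $G/(f\theta^{k-1})$ is nonincreasing. Consequently
$$\frac{d\ln f}{d\psi}=-\frac{G}{kf\theta^{k-1}}$$
is nondecreasing, as claimed. ∎

### A.5 Proof for Lemma 4

Fix the random choices of the algorithm, and consider a transcript that occurs for some $S\subseteq U$. View each monotone term as a set, and let $B$ be the union of the returned terms. Then $|B|\le kT$.

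The transcript occurs exactly when $B\subseteq S$ and $S$ contains no term that precedes a returned term in its list. Removing the elements of $B$ from these preceding terms leaves sets of size at most $k$. They are nonempty because the transcript is possible. So the transcript has probability $\theta^{|B|}f(\theta)$, where $f$ is as in Lemma 3 on the ground set $U\setminus B$.

Since $\psi$ is convex and increasing, $\theta$ is a concave function of $\psi$, and so is $\ln\theta$. Hence
$$(|B|-kT)\ln\theta+\ln f(\theta)$$
is convex in $\psi$.

By Hölder's inequality, sums and averages of log-convex functions are log-convex. Sum over the transcripts in $E$ and average over the random choices. ∎

### A.6 Proof for Lemma 5

Fix the random choices, so that the algorithm is a decision tree. Conditions on elements outside $U$ are constants and can be eliminated. At each node, delete every term that contradicts itself or the terms returned on the path to that node. These steps do not change the behavior of the algorithm.

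Now erase all conditions $\sigma\notin S$, keeping the tree and its outputs. This is the monotone algorithm.

For a leaf, let $B$ and $D$ be the sets of elements that the original returned terms require to be present and absent, respectively. Then $B\cap D=\emptyset$ and $|D|\le kT$.

Let $E$ be the event that the monotone algorithm reaches this leaf. The event $E$ is preserved when an element outside $B$ is deleted from $S$. Hence $\Pr_\theta[\sigma\in S\mid E]\le\theta$ for each $\sigma\in D$, whenever $E$ is possible.

If $E$ holds and $S\cap D=\emptyset$, then the original algorithm reaches the same leaf. Indeed, the returned terms hold, and every preceding term fails on a positive condition. So the original algorithm reaches the leaf with probability at least $(1-kT\theta)\Pr_\theta[E]$. Sum over leaves and average over the random choices. ∎

### A.7 Proof for Theorem 2

By the pigeonhole principle, some set $U$ of at least $2^n/K$ assignments has all its weights within a factor 2 of each other. Put $\Lambda=L/\varepsilon>1.6$. By (2), $|U|\ge c\Lambda^5$.

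Suppose the expected number of calls is at most $\bar T$ on every input. Abort any run that attempts more than $T=\lfloor100\bar T\rfloor$ calls. By Markov's inequality, this happens with probability at most $0.01$.

**The logarithmic term.** Suppose there are $M$ solution sets whose intervals of acceptable outputs are pairwise disjoint. For some fixed random choices, the truncated algorithm succeeds on at least $0.79M$ of them. With NP calls it has at most $2^T$ leaves, so $2^T\ge0.79M$.

In each of the following families, consecutive weights have ratio greater than $(1+\varepsilon)^2$.

- Singletons, one for every third value of $\lfloor\log W(\sigma)\rfloor$ that occurs. The ratios exceed 4.
- The $8^j$ lightest assignments, for $0\le j\le n/3$. The ratios are at least 8.
- Nested subsets of $U$ of sizes $1\le j\le1/(7\varepsilon)$. The ratios are at least $1+1/(2j)\ge1+3.5\varepsilon$.

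The empty set can be added to each family. So we may take $M\ge\max\{2,K/3,n/3,1/(7\varepsilon)\}$, which gives $T=\Omega(\log(2nK/\varepsilon))$.

**Two densities.** From now on we allow optimization calls. Let $c_0\ge1$ be an absolute constant with $Q\le c_0L/\phi$. We may assume $T\le c_0L/\phi$, since otherwise there is nothing to prove. As $k/\phi\le\varepsilon^{-2}$, this gives $kT\le c_0\Lambda^2$. Set
$$\xi=\frac1{10\Lambda},\qquad\theta_+=\frac1{400c_0\Lambda^2},\qquad\theta_-=\frac{\theta_+}{(1+\varepsilon)^2e^{3\xi}}\ge\frac{\theta_+}5.$$
Then $kT\theta\le1/200$ for all $\theta\le2\theta_+$.

For $\theta\in\{\theta_-,\theta_+\}$, the Chernoff bound gives
$$\Pr\nolimits_\theta\big[|W(S)-\theta W(U)|>\xi\theta W(U)\big]\le2e^{-\xi^2\theta|U|/6}\le\delta/100.$$
The last step holds for large $c$, since $\xi^2\theta|U|=\Omega(c\Lambda)$ and $\Lambda\ge L$.

Because $(1+\xi)/(1-\xi)<e^{3\xi}$, there is a threshold strictly above $(1+\varepsilon)(1+\xi)\theta_-W(U)$ and strictly below $(1-\xi)\theta_+W(U)/(1+\varepsilon)$. Call an estimate *high* if it exceeds this threshold and *low* otherwise. A high estimate under $\theta_-$ has probability at most $1.01\delta$, and so does a low estimate under $\theta_+$.

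Replace the algorithm by the monotone one from Lemma 5. It satisfies
$$\Pr\nolimits_{\theta_-}[\text{high}]\le1.02\delta,\qquad\Pr\nolimits_{\theta_+}[\text{low}]\le1.02\delta.\tag{4}$$
It aborts with probability at most $0.02$ at every density $\theta\le2\theta_+$.

Put $u=\ln(\psi(\theta_+)/\psi(\theta_-))$. By (1) and the monotonicity of $\psi(\theta)/\theta^k$,
$$u_0\le u\le u_0+3k\xi+2\theta_+\le(1+1/L)u_0\le4k\varepsilon.\tag{5}$$

**A three-point inequality.** Let $\theta_0,\theta_1,\theta_2\le2\theta_+$, and write $\psi_i=\psi(\theta_i)$. Suppose $\psi_0=\gamma\psi_1+(1-\gamma)\psi_2$ with $0<\gamma<1$. By (1),
$$\psi_i^T/1.01\le\theta_i^{kT}\le\psi_i^T.$$
Apply Lemma 4 and bound $\Pr_{\theta_2}[E]$ by 1. For every output event $E$, we obtain
$$\Pr\nolimits_{\theta_0}[E]\le1.01\left(\frac{\psi_0}{\psi_1^\gamma\,\psi_2^{1-\gamma}}\right)^{T}\Pr\nolimits_{\theta_1}[E]^\gamma.\tag{6}$$

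**The accuracy term.** Let $\psi_0$ be the average of $\psi(\theta_-)$ and $\psi(\theta_+)$, and take $\gamma=1/2$. The ratio in (6) is then $\cosh(u/2)$. Apply (6) to "high" with $\theta_1=\theta_-$, and to "low" with $\theta_1=\theta_+$. Adding the two bounds and using (4),
$$0.98\le2.02\sqrt{1.02\delta}\,\cosh(u/2)^T.$$
Since $\delta\le1/5$, it follows that
$$2T\ln\cosh(u/2)\ge\ln\frac1{4.4\delta}\ge\frac L{13}.$$
By (5), $\ln\cosh(u/2)\le\min\{u/2,u^2/8\}\le2\phi$. Therefore $100\bar T\ge T\ge L/(52\phi)$. ∎

### A.8 Proof for Corollary 1

**Upper bound.** Let $2^\ell$ be the least power of two that is at least $120/\varepsilon$. For $i=0,\dots,\ell$, apply Lemma 2 with $k=2^i$, $s=20$ and $\delta'=\delta2^{i-\ell-1}$. These failure probabilities sum to less than $\delta$.

Stage 0 uses the candidate set of Section A.3, which for $k=1$ and $s=20$ has size $O(n^2K)$. If a stage succeeds with output $m$, then the next value of $\lambda$ is within 120 of $2m$. So each later stage needs only $O(1)$ candidates.

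The last stage finds $\lambda$ to within $60\le k\varepsilon/2$, and we output as in Section A.3. The total number of copies is
$$O(\log(2nK))+\sum_{i=0}^{\ell}2^i\,O(L+\ell-i+1)=O\big(\log(2nK)+L/\varepsilon\big).$$

**Lower bound.** Suppose every run uses at most $w$ copies. Calls with no copy give no information, so we may assume there are at most $w$ calls. Theorem 2 gives $w=\Omega(\log(2nK))$.

Next, replace the NP calls by optimization calls and fix the random choices. List the leaves of the decision tree in lexicographic order. Represent each leaf by the conjunction of the terms on its path, which has at most $w$ conditions. The leaf reached is the first one whose conjunction holds, since every earlier leaf branches off at a false term.

So one $w$-copy optimization call simulates the whole algorithm. Theorem 2 with $k=w$ gives $1=\Omega(L/(w\varepsilon))$, that is, $w=\Omega(L/\varepsilon)$. ∎

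### A.9 Proof for Theorem 3

**Part (a).** Write $\Gamma=\Gamma(u_0)$, $t=t(u_0)$, $t'=te^{u_0}$ and $T=\lceil\ln(8/\delta)/\Gamma\rceil$. Put $\zeta=\delta/(12T)$ and $M=\ln(1/\zeta)$. Choose $r\ge kN+\log(1/\zeta)$, and choose $d=O(M)$ with $(M+1)^d/d!\le\zeta$.

Make $T$ calls with independent hash functions. If $F$ is unsatisfiable, the calls reveal this and we return 0. Otherwise they give minima $Y_1,\dots,Y_T$. Define
$$X_i=-V\ln(1-Y_i/2^r).$$

For $0<x\le M$, apply Lemma 1 with $a=\lceil2^r(1-e^{-x/V})\rceil$. Here $\mu\le M+1$, and $(1-a/2^r)^V$ is within $V2^{-r}\le\zeta$ of $e^{-x}$. Thus
$$\big|\Pr[X_i\ge x]-e^{-x}\big|\le2\zeta.$$
For $x>M$, both quantities are at most $3\zeta$. Hence replacing the $X_i$ one at a time by independent standard exponentials changes each tail probability of their mean $\bar X$ by at most $3\zeta T=\delta/4$.

Put $\nu=1/(2T(1+u_0))$. For standard exponentials, Chernoff's method [8] with exponents $1-1/t$ and $1-1/t'$, together with (3), gives
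$$\Pr[\bar X\le te^\nu]\le e^{T(\ln t+(1-t)e^\nu)}\le2e^{-T\Gamma},$$
$$\Pr[\bar X\ge t'e^{-\nu}]\le e^{T(\ln t'-(t'-1)e^{-\nu})}\le2e^{-T\Gamma}.$$
Since $4e^{-T\Gamma}\le\delta/2$, the actual mean lies in $[te^\nu,t'e^{-\nu}]$ with probability at least $1-\delta$.

The quantity $\bar X/V$ is computable from the $Y_i$. Set $\hat V=te^{u_0/2}/(\bar X/V)$. On the event above, $|\ln(\hat V/V)|\le u_0/2-\nu$. So $\hat V^{1/k}/C_W$ is within a factor $(1+\varepsilon)e^{-\nu/k}$ of $W(F)$. Return a rational approximation of it within a factor $e^{\nu/k}$.

**Part (b).** Let $T$ be the worst-case number of calls. We may assume $T\le Q\le c_0L/\phi$. Then (4), (5) and (6) hold as in Section A.7, and there are no aborts.

Let $t=t(u)$. Choose $\psi_0=\psi(\theta_0)$ so that
$$\psi(\theta_-)=t\psi_0,\qquad\psi(\theta_+)=te^u\psi_0.$$
At density $\theta_0$, one of the events "high" and "low" has probability at least $1/2$. Call it $E$. By (4), there is $x\in\{t,te^u\}$ such that $\Pr_{\theta_1}[E]\le1.02\delta$ at the density with $\psi_1=x\psi_0$.

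Fix $0<\beta\le1/2$, and set
$$\alpha=\frac{\beta}{\max\{1,x\}},\qquad y=1-\alpha(x-1)\in\Big[\frac12,\frac32\Big],\qquad\gamma=\frac\alpha{1+\alpha}.$$
Then $\gamma x+(1-\gamma)y=1$. The density with $\psi_2=y\psi_0$ is at most $2\theta_+$, because convexity gives $\psi(2\theta_+)\ge2\psi(\theta_+)\ge2\psi_0$. Taking logarithms in (6) and dividing by $\gamma$ yields
$$L-\ln1.02\le\Big(1+\frac1\alpha\Big)\ln2.02+T\Big(-\ln x-\frac{\ln y}\alpha\Big).$$

We use three elementary inequalities:
$$-\ln(1-z)\le z+z^2\quad(|z|\le\tfrac12),\qquad x-1-\ln x\ge\frac{(x-1)^2}{2\max\{1,x\}},\qquad\ln x\le\frac x2.$$
By (3), the first two bound the coefficient of $T$ by
$$\Gamma(u)+\alpha(x-1)^2\le(1+2\beta)\Gamma(u).$$
The third gives $\max\{1,x\}\le2+2\Gamma(u)$, so $1/\alpha\le(2+2\Gamma(u))/\beta$. Therefore
$$L\le(1+2\beta)\,T\,\Gamma(u)+O\big((1+\Gamma(u))/\beta\big),$$
with an absolute implied constant.

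By (5), $u/u_0\to1$. Since $\Gamma$ is positive and continuous, with the stated asymptotics at $0$ and $\infty$, we get $\Gamma(u)/\Gamma(u_0)\to1$. Dividing the last inequality by $L$ gives
$$1\le(1+2\beta)(1+o(1))\frac TQ+O\Big(\frac1{\beta L}+\frac1{\beta Q}\Big).$$
As $L$ and $Q$ tend to infinity, $\liminf T/Q\ge1/(1+2\beta)$. Letting $\beta\to0$ completes the proof. ∎
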